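# A Fourth-Root Evaluation Bound for Convex Minimax Problems with Stable Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimizing the maximum of $p$ functions of $n$ variables, sequential quadratic programming (SQP) uses all $p$ gradients at each iteration but only one weighted sum of the Hessians. We ask how many such evaluations are needed when $p$ is large, allowing an evaluation also to return the products of the $p$ Hessians with one vector. The functions are assumed convex, and the Hessian of each may vary by a known factor $\kappa$ over a level set ($\kappa=1$ for quadratics). We give a randomized algorithm that, with high probability, reaches accuracy $\epsilon$ in $\tilde O(\kappa^4n^{1/4}\log(1/\epsilon))$ evaluations. The number of functions and the a priori bounds on the data enter only through logarithms, and no nondegeneracy condition is required. In contrast, when $p\ge2(n+1)^4$, every deterministic method needs $\Omega(n)$ evaluations, even for quadratics. Only evaluations are counted. The subproblems are convex but are not quadratic programs, and they are assumed to be solved exactly.

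**Key words.** Minimax problems, SQP, Hessian of the Lagrangian, Evaluation complexity, Randomization.

## 1. Introduction

We study the problem

$$(P)\qquad \text{minimize}\quad f(x)=\max_{i=1,\dots,p}f_i(x)\quad\text{s.t.}\quad x\in X,$$

where the $f_i:\mathbb R^n\to\mathbb R$ are smooth and convex and $X$ is a known closed convex set.

SQP methods for minimax problems were developed by Han [2], among others. Zhou and Tits [1] showed that a nonmonotone line search makes auxiliary function evaluations unnecessary near a nondegenerate solution, while preserving global and two-step superlinear convergence. Their aim was to save evaluations, but their theory does not bound the number spent before the local regime is reached.

An attraction of these methods is that all curvature is held in one $n\times n$ matrix, whereas a method such as that of [3] uses every Hessian. This matters most when $p\gg n$, as in finely discretized continuous problems [4]. It is natural to ask what this economy costs over a whole run.

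To make the question precise, call an *evaluation* the computation, for $x,v\in\mathbb R^n$ and $\lambda\in\mathbb R^p$ chosen by the method, of

$$f_i(x),\quad\nabla f_i(x),\quad\nabla^2f_i(x)v\quad(i=1,\dots,p),\qquad\text{and}\qquad\sum_{i=1}^p\lambda_i\nabla^2f_i(x).\tag{1}$$

For quadratics, the products with $v$ are just differences of gradients.

For convex quadratics, the best high-accuracy bound known to us that does not depend polynomially on a condition number is $\min\{\sqrt p,n\}$ evaluations, up to logarithms. The first term comes from interior point methods [6]. The second comes from cutting planes [5], or from reading off all the Hessians. Barriers with parameter of order $n$ exist [6,7], but they require the functions to be known explicitly.

Cube-root bounds are known for regression problems at low accuracy [8–11]. The closest result is that of Manoj and Patel [12]. When each $f_i$ is a least squares loss, they obtain relative accuracy $\epsilon$ with $\tilde O(\min\{n,p\}^{1/3}\epsilon^{-2/3})$ weighted linear systems. Their steps are much cheaper than ours, but the bound is polynomial in $1/\epsilon$.

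We assume that the Hessians are *stable* in the sense of [13]: each varies by at most a known factor $\kappa$ on a level set. We also assume known bounds on the initial distance, gap and curvature, summarized by a number $D$ (see A2 below). Our main result, Theorem 3.6, is that an $\epsilon$-optimal point can be found with probability at least $1-\delta$ in

$$O\Big(\kappa^4\,(n^{1/4}+\ell)\,\ell^2\,\ln\frac{3D}{\epsilon}\Big)\ \text{ evaluations},\qquad \ell=\ln\Big(\frac{3\kappa np}{\delta}\ln\frac{3D}{\epsilon}\Big).\tag{2}$$

Strong convexity, independence of gradients and strict complementarity are not needed.

Randomization is essential. Theorem 4.1 exhibits quadratic problems with $p=2(n+1)^4$ on which (2) is $O(n^{1/4}\ln^3n)$, while every deterministic method needs more than $(n-3)/4$ evaluations. This lower bound covers the algorithm of [1], whatever deterministic line search or Hessian update is used.

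Several ingredients are borrowed. Increasing the weights of violated constraints, tracking a dual value and averaging the well-behaved iterates follows Ene and Vladu [10], who build on [8]. The trace condition we maintain is the one behind Lewis weights and John ellipsoids [11,12,14]. The low-rank approximation is the standard randomized one [15], and the heavily weighted logarithm of the objective is due to Renegar [16].

Two steps are new. First, a single ascent process produces both the step and the metric for the next step, which gives a linear rate with only logarithmic dependence on $p$. Second, this metric controls traces, so the same few random directions approximate all $p$ Hessians at once. This lowers the exponent from $1/3$ to $1/4$.

Section 2 states the algorithm and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 treats simpler subproblems, and Section 6 collects consequences and limitations.

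## 2. The Algorithm

Write $\|d\|_M^2=\langle d,Md\rangle$. Let $x^*$ solve $(P)$ and let $f^*=f(x^*)$. Besides the iterate $x$, the algorithm keeps a reference value $t$, a number $\Delta>0$ and a matrix $H\succ0$. As in a nonmonotone search, it is the reference value, not $f(x)$, that is prevented from increasing. Define

$$S_i=t-f_i(x),\qquad A_i=\frac{\nabla^2f_i(x)}{2\kappa S_i},\qquad y_i(d,\tau)=\frac{\tau-f_i(x)-\langle\nabla f_i(x),d\rangle}{S_i}.$$

Thus $y_i(d,\tau)$ is the linearized slack at level $\tau$, in units of the current slack. For a constant $N$ depending only on $\kappa$, we shall maintain

$$x\in X,\qquad f(x)<t\le f^*+\Delta,\qquad\|x^*-x\|_H^2\le n,\qquad\operatorname{tr}(H^{-1}A_i)\le N\quad\forall i.\tag{3}$$

Curvature enters the subproblem in two ways. For weights $r_i>0$, one evaluation gives

$$W(r)=H+\sum_i r_iA_i .$$

For a matrix $V$ with $n$ rows, one evaluation per column gives all the products $A_iV$, and hence the matrices

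$$B_i(V)=A_iV(V^TA_iV)^+V^TA_i .$$

Here $B_i(V)=A_i^{1/2}\Pi A_i^{1/2}$, with $\Pi$ the orthogonal projector onto the range of $A_i^{1/2}V$. Therefore

$$\|d\|_{A_i}^2=\|d\|_{B_i(V)}^2+\min_c\|d-Vc\|_{A_i}^2 .\tag{4}$$

In particular $0\preceq B_i(V)\preceq A_i$, and $B_i(V)$ does not decrease when columns are appended to $V$.

With $U$ and $\eta$ as specified below, let

$$h(u)=2e\,u^{1-\eta},\qquad g(\tau)=1+N(t-\tau)/\Delta .$$

The subproblem $SP(r,V)$, in the variable $z=(d,\tau,u)\in\mathbb R^n\times\mathbb R\times\mathbb R^p$, is

$$\begin{aligned}\text{minimize}\quad&\|d\|_{W(r)}^2-\sum_ir_ih(u_i)-n\ln g(\tau)\\ \text{s.t.}\quad&x+d\in X,\quad\|d\|_H^2\le n,\quad t-\Delta\le\tau\le t,\\ &1\le u_i\le U,\quad u_i\le1+y_i(d,\tau),\quad\|d\|_{B_i(V)}^2\le u_i\qquad\forall i.\end{aligned}$$

The feasible set is convex and compact, and it contains $(0,t,\mathbf 1)$. The objective is strictly convex, so the solution is unique.

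**Algorithm RM.**

*Data.* $x_0\in X$; the numbers $R,D,\kappa$ of A2–A3 below; $\epsilon\in(0,D]$; $\delta\in(0,1)$.

*Parameters.*

$$\theta=\frac1{120\kappa^2},\qquad N=10^7\kappa^4,\qquad\Lambda=1+\ln(1+N),\qquad U=1+Nn,\qquad\eta=\frac1{\ln U},$$

$$K=\Big\lceil\frac{6\Lambda}{\theta}\ln\frac{2D}\epsilon\Big\rceil,\qquad s=4\Big\lceil8n^{1/4}\ln\frac{4npK}\delta\Big\rceil,\qquad J=2\ln U\,\ln(4\Lambda npU).$$

Let $T$ be the least even integer not smaller than $\max\{4J,\,16(J^2N\Lambda n/s)^{1/3}\}$, and let $m=\lceil16\ln(4pK(T+1)/\delta)\rceil$.

*Step 0. Initialization.* Set $x=x_0$, $t=f(x_0)+D$, $\Delta=2D$ and $H=(n/R^2)I$.

*Step 1. Computation of a search direction.*

*i.* Evaluate the $f_i$ and their gradients at $x$. If $f(x)\ge t$, stop with failure.

*ii.* Draw the $s$ columns of $V_0$ independently from $\mathcal N(0,H^{-1})$. Set $r_{0,i}=1/(2pU)$ for all $i$.

*iii.* For $j=0,\dots,T$, do the following.

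- Set $W_j=W(r_j)$ and compute the solution $z_j=(d_j,\tau_j,u_j)$ of $SP(r_j,V_j)$.
- Draw $\xi_1,\dots,\xi_m$ independently from $\mathcal N(0,W_j^{-1})$, and set
$$\chi_{j,i}=\frac1m\sum_{l=1}^m\|\xi_l\|_{A_i}^2,\qquad I_j=\big\{i:\ \|d_j\|_{A_i}^2+\chi_{j,i}>8h(u_{j,i})\big\}.$$
- Set $r_{j+1,i}=(1+\eta)r_{j,i}$ for $i\in I_j$, and $r_{j+1,i}=r_{j,i}$ otherwise. Set $V_{j+1}=[V_j,\ d_j]$.

*iv.* Let $\mathcal K$ consist of $T/2$ indices $j\in\{1,\dots,T\}$ with the smallest values of $\|d_j-d_{j-1}\|_H$. Let $(\bar d,\bar\tau,\bar u)$ be the average of the $z_j$ over $\mathcal K$.

*Step 2. Updates.* Replace $x,t,\Delta,H$ by

$$x^+=x+\theta\bar d,\qquad t^+=t+\theta(\bar\tau-t),\qquad\Delta^+=\Big(1-\frac\theta{6\Lambda}\Big)\Delta,\qquad H^+=\frac{W_T}{12\Lambda}.$$

If $K$ iterations have been completed, return $x$. Otherwise repeat from *Step 1*. □

**Remark 2.1.** Since $U^\eta=e$,

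$$2u\le h(u)\qquad\text{and}\qquad 8h(u)\le44u\qquad\forall u\in[1,U].\tag{5}$$

So $h$ is linear up to a constant factor, and $r_i$ acts as a multiplier for the requirement that the curvature term of $f_i$ not exceed its linearized slack. The slight concavity of $h$ limits how far $u_i$ can react to an increase of $r_i$.

## 3. Convergence analysis

We make three assumptions.

**A1.** The $f_i$ are convex and twice continuously differentiable, and $X$ is closed and convex.

**A2.** Problem $(P)$ has a solution $x^*$, and numbers $R,D>0$ are known such that

$$\|x_0-x^*\|\le R,\qquad f(x_0)-f^*\le D,\qquad R^2\|\nabla^2f_i(x_0)\|\le D\quad\forall i.$$

**A3.** A number $\kappa\ge1$ is known such that $\nabla^2f_i(x')\preceq\kappa\nabla^2f_i(x)$ for all $i$ and all $x,x'$ in

$$\Omega=\{x\in X:\ f(x)\le f(x_0)+D\}.$$

Assumption A3 compares each function only with itself. The Hessians may be singular, and those of different functions may be unrelated. A finite $\kappa$ exists whenever $\Omega$ is compact and the Hessians are positive definite on it.

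The value $t$ never increases, so (3) implies $x\in\Omega$. Since $\Omega$ is convex, Taylor's theorem and A3 then give

$$\|d\|_{A_i}^2\le\frac{f_i(x+d)-f_i(x)-\langle\nabla f_i(x),d\rangle}{S_i}\le\kappa^2\|d\|_{A_i}^2\qquad\text{whenever }x+d\in\Omega.\tag{6}$$

Randomness enters through two standard estimates, proved in the Appendix.

**Lemma 3.1.** *Let $M\succeq0$ be an $n\times n$ matrix.*

*(i) If $\gamma_1,\dots,\gamma_m$ are independent standard Gaussian vectors, then $\frac1m\sum_l\|\gamma_l\|_M^2\in[\frac12\operatorname{tr}M,\,2\operatorname{tr}M]$ with probability at least $1-2e^{-m/16}$.*

*(ii) If $G$ is an $n\times s$ standard Gaussian matrix and $4$ divides $s$, then with probability at least $1-2e^{-s/32}$,*

$$\min_c\|a-Gc\|_M^2\le\frac{256}s\,(\operatorname{tr}M)\,\|a\|^2\qquad\forall a\in\mathbb R^n.$$

Call an iteration *regular* if, for all $i$,

$$\tfrac12\operatorname{tr}(W_j^{-1}A_i)\le\chi_{j,i}\le2\operatorname{tr}(W_j^{-1}A_i),\qquad j=0,\dots,T,\tag{7}$$

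$$\min_c\|d-V_0c\|_{A_i}^2\le\frac{256}s\operatorname{tr}(H^{-1}A_i)\,\|d\|_H^2\qquad\forall d\in\mathbb R^n.\tag{8}$$

Apply Lemma 3.1, conditionally on the past, to $W_j^{-1/2}A_iW_j^{-1/2}$ and to $H^{-1/2}A_iH^{-1/2}$. The probability that some executed iteration is not regular is at most

$$2pK(T+1)e^{-m/16}+2pKe^{-s/32}\le\delta.\tag{9}$$

### 3.1. The inner loop

In this subsection we fix a regular iteration at whose start (3) holds. For the analysis only, let $W_{T+1}=W(r_{T+1})$ and let $z_{T+1}$ solve $SP(r_{T+1},V_{T+1})$. Denote the feasible set of $SP(r_j,V_j)$ by $Z_j$, so that $Z_{j+1}\subset Z_j$. Define

$$\Gamma_j(z)=\|d\|_{W_j}^2-\sum_ir_{j,i}h(u_i)+\ln\det(H^{-1}W_j),\qquad E_j=\min_{z\in Z_j}\{\Gamma_j(z)-n\ln g(\tau)\}.$$

The determinant does not depend on $z$, so the minimum is attained at $z_j$. The determinant is included to pay for those weight increases that are caused by a large trace.

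**Lemma 3.2.** *For $j=0,\dots,T$,*

$$E_{j+1}\ge E_j+\|d_{j+1}-d_j\|_H^2 .$$

*Proof.* Drop the index $j$, and mark quantities with index $j+1$ by a prime. Let

$$\pi_i=h(u_i)\big(\eta+(1-\eta)u_i'/u_i\big).$$

This is the value at $u_i'$ of the tangent to $h$ at $u_i$, so $\pi_i\ge h(u_i')$. Since $z'\in Z$, the first order optimality condition at $z$ and the convexity of $-\ln g$ give

$$\Gamma(z')-n\ln g(\tau')\ge E+\|d'-d\|_W^2+\sum_ir_i\big(\pi_i-h(u_i')\big).$$

Add the terms produced by the change of weights, and discard the nonnegative terms with $i\notin I$. This yields

$$E'-E\ge\|d'-d\|_H^2+\ln\frac{\det W'}{\det W}+\sum_{i\in I}r_i\Big\{\|d'-d\|_{A_i}^2+\eta\|d'\|_{A_i}^2+\pi_i-(1+\eta)h(u_i')\Big\}.\tag{10}$$

We estimate the terms of (10), using $\eta<1$. Minimizing over $d'$ shows that

$$\|d'-d\|_{A_i}^2+\eta\|d'\|_{A_i}^2\ge\frac\eta{1+\eta}\|d\|_{A_i}^2\ge\frac\eta2\|d\|_{A_i}^2 .$$

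With $\zeta=u_i'/u_i$, the weighted arithmetic–geometric mean inequality gives

$$(1+\eta)\zeta^{1-\eta}\le e^\eta\zeta^{1-\eta}\le\eta e+(1-\eta)\zeta .$$

Multiplying by $h(u_i)$, we obtain

$$\pi_i-(1+\eta)h(u_i')\ge-\eta(e-1)h(u_i)\ge-2\eta h(u_i).$$

Finally, $W\preceq W'\preceq2W$. Concavity of $\ln\det$ and (7) therefore give

$$\ln\frac{\det W'}{\det W}\ge\operatorname{tr}\big((W')^{-1}(W'-W)\big)\ge\frac\eta2\sum_{i\in I}r_i\operatorname{tr}(W^{-1}A_i)\ge\frac\eta4\sum_{i\in I}r_i\chi_i .$$

Substituting these estimates in (10),

$$E'-E\ge\|d'-d\|_H^2+\frac\eta4\sum_{i\in I}r_i\big\{\|d\|_{A_i}^2+\chi_i-8h(u_i)\big\}.$$

The last sum is nonnegative by the definition of $I$. □

Call a pair $(d,\tau)$ *admissible* if

$$x+d\in X,\qquad\|d\|_H^2\le n,\qquad t-\Delta\le\tau\le t,\qquad\|d\|_{A_i}^2\le y_i(d,\tau)\quad\forall i.$$

By (3), (6) and $f_i(x^*)\le f^*$, the pair $(x^*-x,f^*)$ is admissible. Comparison with admissible pairs confines $E_j$ to an interval whose length does not depend on $p$.

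**Lemma 3.3.** *For $j=0,\dots,T+1$ and every admissible pair $(d,\tau)$,*

$$\sum_ir_{j,i}\le2\Lambda n,\qquad\|d\|_{W_j}^2\le3\Lambda n,\tag{11}$$

$$t-\tau_j\ge\frac{t-f^*}{3\Lambda}-\frac\Delta N.\tag{12}$$

*Moreover,*

$$\sum_{j=1}^T\|d_j-d_{j-1}\|_H^2\le2\Lambda n.\tag{13}$$

*Proof.* On $Z_0$ we have $h(u_i)\le2U$ and $1\le g(\tau)\le1+N$. Also $W_0\succeq H$. By the choice of $r_0$ and Lemma 3.2,

$$E_j\ge E_0\ge-1-n\ln(1+N)\ge-\Lambda n.\tag{14}$$

Let $a=\frac1n\sum_ir_{j,i}$. By (3), $\operatorname{tr}(H^{-1}W_j)\le n(1+Na)$. Hence

$$\ln\det(H^{-1}W_j)\le n\ln(1+Na)\le n(\ln N+a)\le(\Lambda-1)n+\sum_ir_{j,i}.$$

Given an admissible $(d,\tau)$, put $u_i=1+\|d\|_{A_i}^2$ and $z=(d,\tau,u)$. The trace bound in (3) implies $A_i\preceq NH$, so $u_i\le U$. Since $B_i(V_j)\preceq A_i$, it follows that $z\in Z_j$ for all $j$. Using $h(u_i)\ge2u_i$ and the bound on the determinant, we get

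$$E_j\le\Gamma_j(z)\le\Lambda n-\sum_ir_{j,i}\big(1+\|d\|_{A_i}^2\big).\tag{15}$$

By (14), the sum in (15) is at most $2\Lambda n$. This proves (11). Inequalities (14) and (15) also give $E_T-E_0\le2\Lambda n$, so (13) follows from Lemma 3.2.

Now let $z^*$ be the point built in this way from $(x^*-x,f^*)$. The optimality condition at $z_j$ and the convexity of $\Gamma_j$ imply

$$n\Big(\frac{g(f^*)}{g(\tau_j)}-1\Big)\le\Gamma_j(z^*)-\Gamma_j(z_j)\le\Lambda n-E_j\le2\Lambda n .$$

Thus $g(\tau_j)\ge g(f^*)/(3\Lambda)$, which gives (12). □

A single direction $d_j$ may be very poor for some of the functions. However, each function is affected only a logarithmic number of times, and the error is small when $d_j$ is close to $d_{j-1}$. The average is therefore good for all functions at once.

**Proposition 3.4.** *For every $i$,*

$$\|\bar d\|_{A_i}^2\le60\,\bar u_i,\qquad\operatorname{tr}(W_T^{-1}A_i)\le176\,\bar u_i .$$

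*Proof.* Suppose $i$ belongs to exactly $\nu$ of the sets $I_0,\dots,I_T$. By (11), $(1+\eta)^\nu/(2pU)\le2\Lambda n$. Since $\ln(1+\eta)\ge\eta/2$, this gives $\nu\le J$. For the remaining indices, (5) gives

$$\|d_j\|_{A_i}^2+\chi_{j,i}\le44u_{j,i}\qquad\text{if }i\notin I_j.\tag{16}$$

For $j\ge1$, the range of $V_j$ contains $d_{j-1}$ and the range of $V_0$. By (4), the constraints of the subproblem, (8) and (3),

$$\|d_j\|_{A_i}^2\le u_{j,i}+\min_c\|d_j-d_{j-1}-V_0c\|_{A_i}^2\le u_{j,i}+\frac{256N}s\|d_j-d_{j-1}\|_H^2.\tag{17}$$

By (13), every $j\in\mathcal K$ satisfies $\|d_j-d_{j-1}\|_H^2\le4\Lambda n/T$. Therefore

$$\|d_j\|_{A_i}\le\sqrt{u_{j,i}}+\rho\quad\forall j\in\mathcal K,\qquad\text{where }\ \rho^2=\frac{1024N\Lambda n}{sT}.$$

Use this bound for the at most $J$ indices with $i\in I_j$, and use (16) for the others. The triangle inequality and the concavity of the square root give

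$$\|\bar d\|_{A_i}\le\sqrt{44\bar u_i}+2J\rho/T.$$

The choice of $T$ ensures $2J\rho/T\le1\le\sqrt{\bar u_i}$. Since $(\sqrt{44}+1)^2<60$, the first claim follows.

At least $T/2-J\ge T/4$ indices $j\in\mathcal K$ have $i\notin I_j$. One of them must satisfy $u_{j,i}\le2\bar u_i$. For that $j$, the relation $W_T\succeq W_j$, (7) and (16) give

$$\operatorname{tr}(W_T^{-1}A_i)\le\operatorname{tr}(W_j^{-1}A_i)\le2\chi_{j,i}\le176\,\bar u_i.\qquad\square$$

### 3.2. Global rate of convergence

The next result shows that the constants in (3) do not deteriorate from one iteration to the next.

**Proposition 3.5.** *If (3) holds at the start of a regular iteration, then it holds for $(x^+,t^+,\Delta^+,H^+)$.*

*Proof.* For $\sigma\in[0,\theta]$, let $t_\sigma=t+\sigma(\bar\tau-t)\le t$. By convexity, $x+\sigma\bar d\in X$, $\|\sigma\bar d\|_H^2\le n$ and $t_\sigma\ge t-\Delta$. The function $y_i$ is affine, with $y_i(0,t)=1$ and $y_i(\bar d,\bar\tau)\ge\bar u_i-1$. Proposition 3.4 therefore gives

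$$y_i(\sigma\bar d,t_\sigma)-\kappa^2\|\sigma\bar d\|_{A_i}^2\ge1-2\sigma+\sigma\bar u_i-60\kappa^2\sigma^2\bar u_i\ge\tfrac12(1+\sigma\bar u_i).\tag{18}$$

In particular, $(\theta\bar d,t^+)$ is admissible.

Let $\sigma$ be the largest number in $[0,\theta]$ with $x+\sigma\bar d\in\Omega$. By (6) and (18),

$$t_\sigma-f_i(x+\sigma\bar d)\ge\tfrac12S_i(1+\sigma\bar u_i)>0\qquad\forall i.$$

Hence $f(x+\sigma\bar d)<f(x_0)+D$, and continuity forces $\sigma=\theta$. So $x^+\in\Omega$ and $f(x^+)<t^+$, and the new slacks satisfy $S_i^+\ge\frac12\theta\bar u_iS_i$.

By A3, the new normalized Hessians satisfy $A_i^+\preceq2\kappa A_i/(\theta\bar u_i)$. Also $\Lambda\le18+4\ln\kappa\le18\kappa$. Proposition 3.4 now gives

$$\operatorname{tr}\big((H^+)^{-1}A_i^+\big)\le12\Lambda\cdot\frac{352\kappa}\theta=506880\,\Lambda\kappa^3\le N.$$

Next, apply (11) to the admissible pairs $(x^*-x,f^*)$ and $(\theta\bar d,t^+)$. This gives $\|x^*-x^+\|_{W_T}^2\le12\Lambda n$, that is, $\|x^*-x^+\|_{H^+}^2\le n$.

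Finally, (12) holds for the average $\bar\tau$, and $N\ge6\Lambda$. Hence

$$t^+-f^*\le\Big(1-\frac\theta{3\Lambda}\Big)(t-f^*)+\frac{\theta\Delta}N\le\Big(1-\frac\theta{6\Lambda}\Big)\Delta=\Delta^+.\qquad\square$$

**Theorem 3.6.** *Under A1–A3, with probability at least $1-\delta$, Algorithm RM returns $x\in X$ with $f(x)-f^*\le\epsilon$. The number of evaluations, and of subproblems, is always bounded by (2), with an absolute implied constant.*

*Proof.* By A2, (3) holds initially. By (9), with probability at least $1-\delta$ every executed iteration is regular. In that event Proposition 3.5 shows that (3) always holds, so no failure occurs. The returned point then satisfies

$$f(x)-f^*\le2D\Big(1-\frac\theta{6\Lambda}\Big)^K\le\epsilon .$$

An iteration solves $T+1$ subproblems and uses at most $1+s+(T+1)(m+2)$ evaluations. The parameters satisfy

$$s=\Theta(n^{1/4}\ell),\qquad J=O(\ell^2),\qquad T=O\big(\ell^2+(N\Lambda)^{1/3}n^{1/4}\ell\big),\qquad m=O(\ell).$$

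Also $K=O(\kappa^2\Lambda\ln(3D/\epsilon))$. Since $\Lambda=O(\ln3\kappa)$, we have $\kappa^2\Lambda(N\Lambda)^{1/3}=O(\kappa^4)$, and (2) follows. □

## 4. A lower bound for deterministic methods

A deterministic method chooses the arguments of each evaluation, and its final output, as arbitrary functions of the data and the earlier answers. For quadratics, $n$ evaluations suffice, since letting $v$ run through a basis reveals every $f_i$. When $p$ is large, this is optimal up to a constant factor.

The proof adapts the resisting oracle of [5]. The extra difficulty is that a whole matrix is returned at each evaluation. The following lemma lets us hide the curvature of one function from all these matrices by perturbing the other functions slightly. Let $\mathbf 1_i$ denote the $i$th coordinate vector of $\mathbb R^p$.

**Lemma 4.1.** *Let $\mathcal L\subset\mathbb R^p$ be a subspace of dimension at most $b$. Any set of at least $p/2$ indices contains an $i$ for which some $w\perp\mathcal L$ satisfies $\|w-\mathbf 1_i\|_\infty\le2b/p$.*

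*Proof.* By Auerbach's lemma, $\mathcal L$ has a basis $\{\lambda^l\}$ with $\|\lambda^l\|_1=1$ in which the coordinates of every $\lambda\in\mathcal L$ are at most $\|\lambda\|_1$ in absolute value. Thus $|\lambda_i|\le\sigma_i\|\lambda\|_1$ on $\mathcal L$, where $\sigma_i=\sum_l|\lambda_i^l|$.

Since $\sum_i\sigma_i\le b$, the given set contains an $i$ with $\sigma_i\le2b/p$. By the Hahn–Banach theorem, there is $\zeta$ with $\|\zeta\|_\infty\le2b/p$ and $\lambda_i=\langle\zeta,\lambda\rangle$ on $\mathcal L$. Take $w=\mathbf 1_i-\zeta$. □

**Theorem 4.1.** *Let $n\ge3$, $p\ge2(n+1)^4$, $X=\mathbb R^n$ and $x_0=0$. For every deterministic method that makes at most $(n-3)/4$ evaluations, there are strictly convex quadratics $f_1,\dots,f_p$ on which its output $\hat x$ has $f(\hat x)-f^*>1$. They satisfy A1–A3 with $\kappa=1$, $R=4n^{3/2}$ and $D=80n^3$.*

*Proof.* We may assume that exactly $q=\lfloor(n-3)/4\rfloor$ evaluations are made. Put $b=2q+2$ and $\beta=1/(2b^3)$. Then $b\le(n+1)/2$, so $p\ge32b^4$.

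We first describe the family of problems. Take orthonormal vectors $e_1,\dots,e_b$, and put $e_{b+1}=0$ and $a_j=e_j-e_{j+1}$. Take distinct indices $i_1,\dots,i_b$ and vectors $w_j\in\mathbb R^p$ with $\|w_j-\mathbf 1_{i_j}\|_\infty\le2b/p$. Define

$$f_i(x)=\beta\|x\|^2+\sum_{j=1}^bw_{j,i}\langle a_j,x\rangle^2-\frac4b\langle e_1,x\rangle.\tag{19}$$

We have $\sum_j\langle a_j,x\rangle^2\le4\|x\|^2$ and $8b/p\le\beta/2$. So replacing every $w_j$ by $\mathbf 1_{i_j}$ changes $f_i(x)$ by at most $\frac\beta2\|x\|^2$. It follows that $\beta I\preceq\nabla^2f_i\preceq5I$. With $\mu(x)=\max_j|\langle a_j,x\rangle|$, it also follows that

$$\mu(x)^2+\frac\beta2\|x\|^2\le f(x)+\frac4b\langle e_1,x\rangle\le\mu(x)^2+\frac{3\beta}2\|x\|^2.\tag{20}$$

Since $e_1=\sum_ja_j$, (20) gives $f(x)\ge\frac\beta2\|x\|^2-4$. As $f(0)=0$, we get $f(0)-f^*\le4$ and $\|x^*\|^2\le16b^3$. This verifies A2.

The point $x=\sum_j(b+1-j)e_j$ has $\mu(x)=1$, $\|x\|^2\le b^3$ and $\langle e_1,x\rangle=b$. Hence $f^*\le-9/4$. On the other hand, if $\hat x\perp e_{q+2}$, then

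$$\langle e_1,\hat x\rangle=\sum_{j=1}^{q+1}\langle a_j,\hat x\rangle\le\frac b2\,\mu(\hat x),$$

and (20) gives $f(\hat x)\ge\mu(\hat x)^2-2\mu(\hat x)\ge-1$. It therefore suffices to find a member of the family on which the output is orthogonal to $e_{q+2}$.

We construct this member while the method runs. Fix $e_1$. When the $j$th request $(x_j,v_j,\lambda_j)$ arrives, proceed as follows.

- Use Lemma 4.1 to choose an unused index $i_j$ and a vector $w_j\perp\lambda_1,\dots,\lambda_j$.
- Choose a unit vector $e_{j+1}$ orthogonal to $e_l,x_l,v_l$ for all $l\le j$.
- Answer according to (19), with the sum truncated after its $j$th term.

Once $\hat x$ is announced, choose the remaining $w_j$ in the same way, orthogonal to all the $\lambda_l$. Complete the orthonormal system with $e_{q+2},\dots,e_b$ orthogonal to $\hat x$ and to all the $x_l$ and $v_l$. This is possible because $b+2q+1\le n$.

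For $l>j$ we have $a_l\perp x_j$, $a_l\perp v_j$ and $w_l\perp\lambda_j$. Thus the terms omitted at the $j$th request contribute nothing to any quantity in (1). All the answers are exact for the final problem, so on that problem the method outputs $\hat x\perp e_{q+2}$. □

For $p=2(n+1)^4$, $\epsilon=1$ and $\delta=1/n$, Algorithm RM solves all these problems in $O(n^{1/4}\ln^3n)$ evaluations. Their deterministic complexity is $\Theta(n)$.

## 5. Alternative subproblems

The constraints $\|d\|_{B_i(V)}^2\le u_i$ are quadratic. At the price of a larger exponent, they can be replaced by tangent planes. Let Algorithm RM′ be Algorithm RM with three changes:

- The matrices $V_j$ are omitted.
- The parameter $T$ is computed with $s=256$.
- In the $j$th subproblem, the constraints involving $B_i$ are replaced by

$$2\langle A_id_l,d\rangle-\|d_l\|_{A_i}^2\le u_i,\qquad 0\le l<j,\quad i=1,\dots,p.\tag{21}$$

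Apart from $X$ and one trust region, all constraints are then linear, as in SQP.

**Theorem 5.1.** *Suppose A1–A3 hold.*

*(i) With probability at least $1-\delta$, Algorithm RM′ returns an $\epsilon$-optimal point. It uses $O(\kappa^4n^{1/3}\ell^3\ln(3D/\epsilon))$ evaluations.*

*(ii) Suppose an evaluation also returns the $p$ numbers $\operatorname{tr}(M\nabla^2f_i(x))$ for one matrix $M$ chosen by the method. Then an $\epsilon$-optimal point can be found deterministically in $O(\kappa^4n^{1/3}\ln^2(3\kappa np)\ln(3D/\epsilon))$ such evaluations.*

*Proof.* Section 3 uses only three properties of the replaced constraints. The sets $Z_j$ must be convex, compact and nested. The constraints must hold whenever $\|d\|_{A_i}^2\le u_i$. The outer inequality of (17) must hold.

The first property is clear for (21), and the second follows from the convexity of $\|\cdot\|_{A_i}^2$. For the third, (21) with $l=j-1$ and $A_i\preceq NH$ give

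$$\|d_j\|_{A_i}^2\le u_{j,i}+\|d_j-d_{j-1}\|_{A_i}^2\le u_{j,i}+N\|d_j-d_{j-1}\|_H^2 .$$

This is (17) with $s=256$, so (8) is not needed. Now $T=O(J(N\Lambda n)^{1/3})$ and $J=O(\ln^2(3\kappa np))$, which proves (i).

For (ii), set $\chi_{j,i}=\operatorname{tr}(W_j^{-1}A_i)$. Then (7) always holds, and one evaluation replaces the $m$ random ones. □

Part (ii) identifies what a deterministic SQP method lacks. It can apply the map $\lambda\mapsto\sum_i\lambda_i\nabla^2f_i(x)$, but not the adjoint of this map. Random probes supply a sufficiently good estimate of the adjoint.

## 6. Concluding remarks

For convex minimax problems with stable Hessians, $\tilde O(\kappa^4n^{1/4})$ randomized evaluations per digit of accuracy suffice, with only polylogarithmic dependence on the number of objectives. We note two consequences. In both, $X$ is compact with diameter at most $R$, and $D$ bounds the oscillation of every $f_i$ on $X$ as well as all the quantities $R^2\|\nabla^2f_i(x)\|$, $x\in X$.

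First, consider the continuous problem with objective $\max_{\omega\in[0,1]^q}\phi(x,\omega)$, where $\phi$ is convex quadratic in $x$ and $L$-Lipschitz in $\omega$ for the maximum norm. A grid of $p=\lceil L/\epsilon\rceil^q$ points changes the objective by at most $\epsilon$. Applying Theorem 3.6 to the discretized problem gives accuracy $2\epsilon$. The number of evaluations is $n^{1/4}$ times a polynomial in $q$ and in logarithms of the data.

Second, stability is needed only locally. Suppose $\nabla^2f_i(x')\preceq e^{C\|x'-x\|}\nabla^2f_i(x)$ on $X$ for a known $C>0$, as holds for logistic and exponential losses. Put $\alpha=1/(1+CR)$. Following the usual trust region argument (cf. [13]), minimize $f$ repeatedly, to accuracy $\alpha\epsilon/2$, over the part of $X$ within distance $1/C$ of the current point. On that set $\kappa=e^2$. By convexity, a gap $\gamma$ becomes at most $(1-\alpha)\gamma+\alpha\epsilon/2$. Hence $\lceil\alpha^{-1}\ln(2D/\epsilon)\rceil$ rounds suffice, and with high probability accuracy $\epsilon$ is reached in $\tilde O((1+CR)n^{1/4})$ evaluations.

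The results have clear limits. They count evaluations, and the arithmetic in each subproblem still grows with $p$. The constants were chosen to keep the proofs short and are far too large for practical use; no numerical experiments were performed. Unlike [1], we assume convexity. Finally, the lower bound applies to deterministic methods only, and we have not shown that the exponent $1/4$ is optimal for randomized ones.

## Appendix. Proof of Lemma 3.1

Both claims are trivial for $M=0$. By scaling and rotation invariance, assume that $M$ is diagonal, with nonincreasing entries and $\operatorname{tr}M=1$.

*(i)* We use [17, Lemma 1]. If $Y=\sum_la_l(\zeta_l^2-1)$, with $a_l\ge0$ and independent standard normal $\zeta_l$, then for $\omega>0$ each of the events

$$Y\ge2\|a\|_2\sqrt\omega+2\|a\|_\infty\,\omega\qquad\text{and}\qquad Y\le-2\|a\|_2\sqrt\omega$$

has probability at most $e^{-\omega}$. The variable $\frac1m\sum_l\|\gamma_l\|_M^2-1$ has this form, with $\|a\|_2\le m^{-1/2}$ and $\|a\|_\infty\le1/m$. Taking $\omega=m/16$ confines it to $[-1/2,\,5/8]$ with the stated probability.

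*(ii)* The argument is that of [15]. Let $k=s/4$. If $n\le k$, then $G$ has rank $n$ almost surely and the minimum is zero. Otherwise, split $G$ into its first $k$ rows $G_1$ and its remaining rows $G_2$, and split $a=(a_1,a_2)$ accordingly. Let $F$ be the square root of the trailing $(n-k)\times(n-k)$ block of $M$. Its Frobenius norm is at most $1$, and $\|F\|\le k^{-1/2}=2/\sqrt s$.

For $\omega>0$, each of the inequalities

$$\sigma_{\min}(G_1)\ge\sqrt s-\sqrt k-\omega,\qquad\|FG_2\|\le\|F\|_{\rm Frob}+\|F\|(\sqrt s+\omega)$$

fails with probability at most $e^{-\omega^2/2}$; see [18, Theorem II.13] and [15, Propositions 10.1 and 10.3]. Take $\omega=\sqrt s/4$. With probability at least $1-2e^{-s/32}$, we then have $\sigma_{\min}(G_1)\ge\sqrt s/4$ and $\|FG_2\|\le7/2$.

In that event, for any $a$, the vector $c=G_1^+a_1$ satisfies $G_1c=a_1$ and $\|c\|\le4\|a\|/\sqrt s$. Therefore

$$\|a-Gc\|_M=\|F(a_2-G_2c)\|\le\Big(\frac2{\sqrt s}+\frac{14}{\sqrt s}\Big)\|a\|=\frac{16}{\sqrt s}\|a\|.\qquad\square$$
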